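\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

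\title{The minimal time for local controllability of one-input linear control systems with nilrank zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we estimate the least time $T^*$ that a one-input linear control system with bounded controls needs to reach a whole neighborhood of the identity. For systems satisfying the Lie algebra rank condition on simply connected, solvable, nonnilpotent Lie groups, we prove an explicit exponential lower bound for $T^*$. It depends on those eigenvalues of an associated matrix that lie off the real and imaginary axes. If the nilrank is zero and all the eigenvalues lie in a fixed compact set off both axes, the system is controllable and $T^*$ is exponential in the dimension. If, in addition, the eigenvalues have the same imaginary part up to sign, the exponent of our bound is asymptotically exact. For the normalized nilrank zero systems on the 3D groups with eigenvalues $\gamma\pm i$, $\gamma\neq0$, the time $T^*$ has the exact order $\rme^{\pi|\gamma|}/|\gamma|$.
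\end{abstract}

\section{Introduction}

Linear control systems (LCSs) on Lie groups go back to Markus \cite{Mar} and to Ayala and Tirao \cite{AyTi}. By a theorem of Jouan \cite{Jouan}, they and their quotients model the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. Much of their theory was built on the ad-rank condition, under which the points reachable from the identity fill a neighborhood of it in arbitrarily small time.

Recent work has removed this hypothesis. Da Silva, Grama and Otero Robles \cite{DGO} described the control sets of one-input LCSs on solvable, nonnilpotent 3D groups under the Lie algebra rank condition (LARC) alone. Their cases are separated by the \emph{nilrank}, the rank of the associated derivation on the nilradical. For nilrank zero on the groups $\R\ltimes_\theta\R^2$, they found that the system is controllable when $\theta$ has eigenvalues $\gamma\pm i$ with $\gamma\neq 0$, although the ad-rank condition fails \cite[Theorem 4.4]{DGO}. Unbounded controls had been treated in \cite{AyDS}. On solvable groups of any dimension, Da Silva then obtained a control set with nonempty interior from the LARC and a compactness hypothesis \cite{DS2}. He also showed in \cite{DS3} that such a control set, whenever it exists, is unique, and that it is the whole group if the derivation has only eigenvalues with zero real part.

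These results do not say how long the steering takes. Let $T^*$ be the least time after which the points reachable from the identity form a neighborhood of it. For the nilrank zero systems of \cite{DGO}, the classical quadratic obstruction \cite{Sus, BM} explains why $T^*>0$, but we know of no earlier estimate of its size. In this work, we show that their controllability theorem extends to higher dimensions, and that it cannot be improved to controllability in a time subexponential in $|\gamma|$ or in the dimension.

Precisely, consider a one-input LCS satisfying the LARC on a simply connected, solvable, nonnilpotent group, with control range $[u^-,u^+]$, and put $\kappa=1/u^++1/|u^-|$. The system determines a matrix $\theta$ (Proposition \ref{reduction}). Let $\gamma_j+i\omega_j$ be eigenvalues of $\theta$ with $\omega_j>0$ and with nonzero real parts of the same sign. We prove that
$$T^*\geq\frac{\kappa}{2000\,\bar\omega}\,\frac{\rme^{\Phi}}{(3+\Phi)^3},\qquad\mbox{where}\qquad
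\bar\omega=\frac{\sum|\gamma_j|\omega_j}{\sum|\gamma_j|}\quad\mbox{and}\quad\Phi=\frac{\pi}{\bar\omega}\sum|\gamma_j|.$$
The same bound holds for the duration of every nonconstant trajectory from the identity to itself. The constant $\pi$ cannot be increased. For instance, if the nilrank is zero, $|u|\leq1$ and $\theta$ has characteristic polynomial $(z^2-2z+2)^m$, then the system is controllable and $T^*=\rme^{(\pi+o(1))m}$. For the 3D systems with nilrank zero and eigenvalues $\gamma\pm i$ we get $T^*\sim\kappa\,\rme^{\pi|\gamma|+1}/|\gamma|$ as $|\gamma|\to\infty$.

Several ideas are borrowed. Occupation measures and their duality are standard in optimal control \cite{Vin}, and entire functions vanishing on a spectrum were used for lower bounds on the cost of control in \cite{CG}. Lemma \ref{jensen} is a weighted variant, for strips, of the refinement of Obrechkoff's inequality by Eremenko and Fryntov \cite{EF}. The saddle point argument in Lemma \ref{kernel} is in the spirit of the positivity theorems of \cite{DeA, BE}, and the Blaschke product in Lemma \ref{onesided} is used as in Newman's inequality \cite{New}.

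The paper is organized in the following way: In Section 2, we reduce the computation of $T^*$ to an extremal problem for measures on the line. In Section 3, we prove the lower bound. In Section 4, we prove an upper bound for nilrank zero and spectra in a compact set off the axes, and we compare the two bounds. In Section 5, we determine the exact order of $T^*$ for the controllable nilrank zero systems on the groups $\R\ltimes_\theta\R^2$.

\section{Preliminaries}

In this section, we define the minimal time and express it in terms of a single matrix.

\subsection{Linear control systems and their minimal time}

Let $G$ be a connected Lie group with identity $e$, let $\fg$ be its Lie algebra of left-invariant vector fields, and let $\fn$ be the nilradical of $\fg$. A vector field $\XC$ is \emph{linear} if its flow $\varphi_s$ consists of automorphisms. Then $(d\varphi_s)_e=\rme^{s\DC}$ for a derivation $\DC$ of $\fg$. A \emph{one-input LCS} is a system
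\begin{equation}\tag{$\Sigma_G$}
\dot g=\XC(g)+uY(g),\qquad u\in\Omega=[u^-,u^+],\quad u^-<0<u^+,
\end{equation}
with $\XC$ linear, $Y\in\fg$ and piecewise constant controls. It satisfies the \emph{LARC} if no proper $\DC$-invariant subalgebra of $\fg$ contains $Y$. Its \emph{nilrank} is the rank of $\DC|_{\fn}$. We denote by $\OC^+_S(e)$ the set of points reachable from $e$ in time $S$. These sets increase with $S$, because one can wait at $e$. Throughout,
$$\kappa:=\frac1{u^+}+\frac1{|u^-|}.$$

\begin{definition}
The minimal time of $\Sigma_G$ is $T^*:=\inf\{S>0;\ e\in\inner\OC_S^+(e)\}\in[0,+\infty]$. A loop is a trajectory from $e$ to $e$ whose control is not zero almost everywhere.
\end{definition}

If $e\in\inner\OC^+_S(e)$ and $\delta>0$ is small, the point steered to $e$ in time $\delta$ by the control $u^+$ belongs to $\OC^+_S(e)$. This gives a loop of duration $S+\delta$, and hence
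\begin{equation}\label{loops}
T^*\geq\inf\{\mbox{durations of loops}\}.
\end{equation}

\subsection{LCSs with nilrank zero on $G(\theta)$}

For a real $n\times n$ matrix $\theta$, let $G(\theta)$ be $\R\times\R^n$ with the product $(t_1,v_1)(t_2,v_2)=(t_1+t_2,v_1+\rme^{t_1\theta}v_2)$, and put $\Lambda_t:=\int_0^t\rme^{s\theta}ds$. For $\xi\in\R^n$, the maps $(t,v)\mapsto(t,v+s\Lambda_t\xi)$ form a flow of automorphisms. Its derivation sends $(1,0)$ to $(0,\xi)$ and vanishes on $\{0\}\times\R^n$. With $Y=(1,0)$, we obtain the LCS
\begin{equation}\tag{$\Sigma_{G(\theta)}$}
\dot t=u,\qquad \dot v=\Lambda_t\xi,\qquad u\in\Omega.
\end{equation}
It satisfies the LARC if and only if the vectors $\theta^k\xi$, $k\geq0$, span $\R^n$, that is, $\xi$ is cyclic for $\theta$.

\begin{proposition}\label{reduction}
Let $\Sigma_G$ satisfy the LARC on a simply connected, solvable, nonnilpotent group. Put $\fa=[\fn,\fn]+\DC\fn$. Let $\theta$ be the map induced by $\operatorname{ad}Y$ on $\fn/\fa\simeq\R^n$, and let $\xi$ be the class of $\DC Y$. Then $\xi$ is cyclic for $\theta$, and a surjective homomorphism $G\to G(\theta)$ conjugates $\Sigma_G$ to $\Sigma_{G(\theta)}$. If $\Sigma_G$ has nilrank zero, this homomorphism is an isomorphism.
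\end{proposition}

\begin{proof}
Every derivation of a solvable Lie algebra takes values in the nilradical \cite{Jac}. Hence $\R Y+\fn$ is a $\DC$-invariant subalgebra, and the LARC gives $\fg=\R Y\oplus\fn$. For $Z\in\fn$ we have
\begin{equation}\label{leibniz}
[Y,\DC Z]=\DC[Y,Z]-[\DC Y,Z]\in\fa,
\end{equation}
so $\fa$ is a $\DC$-invariant ideal of $\fg$. The quotient $\fg/\fa$ is the Lie algebra of $G(\theta)$, and $Y$ and $\DC$ induce on it the control vector and the derivation of $\Sigma_{G(\theta)}$. Since $G$ is simply connected, the quotient map integrates to the required homomorphism. The LARC passes to the quotient, so $\xi$ is cyclic.

If $\DC\fn=0$, the equality in (\ref{leibniz}) shows that $\DC Y$ lies in the center $\mathfrak z$ of $\fn$. Then $\R Y+\mathfrak z$ is a $\DC$-invariant subalgebra, so $\fn=\mathfrak z$ and $\fa=0$.
\end{proof}

We call $\theta$ the \emph{matrix of} $\Sigma_G$. From now on, $\xi$ is always assumed to be cyclic.

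\subsection{Occupation measures}

\begin{definition}
Let $I=[a,b]$ with $a\leq0\leq b$ and $a<b$. A finite Borel measure $\mu$ on $I$ is balanced if it is greater than or equal to the Lebesgue measure of $I$ and $\int\Lambda_t\xi\,d\mu(t)=0$. We denote by $\tau(\theta)\in[0,+\infty]$ the infimum of the masses of the balanced measures, over all such intervals.
\end{definition}

Let us associate with $\mu$ the entire function
$$\Psi(z):=\int\frac{\rme^{zt}-1}{z}\,d\mu(t),\qquad\mbox{so that}\qquad\int\Lambda_t\xi\,d\mu(t)=\Psi(\theta)\xi.$$
Since $\xi$ is cyclic, $\Psi(\theta)\xi=0$ if and only if $\Psi$ vanishes at every eigenvalue of $\theta$, to an order at least equal to its algebraic multiplicity. In particular, $\tau(\theta)$ depends only on the characteristic polynomial of $\theta$. The change of variables $t\mapsto t/c$ gives
\begin{equation}\label{scaling}
\tau(c\theta)=\tau(\theta)/|c|,\qquad c\in\R\setminus\{0\}.
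\end{equation}

\begin{proposition}\label{occupation}
For the system $\Sigma_{G(\theta)}$, with $n\geq1$, it holds:
\begin{enumerate}
\item Every loop has duration at least $\kappa\tau(\theta)$, and $T^*=\kappa\tau(\theta)$. If this number is finite, the system is controllable.
\item Let $I$ be an interval as above and $M>0$. Assume that every function $h(t)=\langle\Lambda_t\xi,\hat\xi\rangle$, $\hat\xi\in\R^n$, with $h\geq-1$ on $I$ satisfies $\int_Ih\,dt\leq M$. Then $\tau(\theta)\leq|I|+M$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $I$, put $P=\int_I\Lambda_t\xi\,dt$ and let $K$ be the convex hull of $\{\Lambda_t\xi;\ t\in I\}$. This set is compact and contains $0$.

1. Consider a loop of duration $S$. Let $I=[a,b]$ be the range of its first component $t(s)$, and let $\kappa\mu(E)$ be the time that $t(s)$ spends in the set $E$. The closed curve $t(s)$ crosses each interval $(c,d)\subset I$ in both directions, which takes time at least $\kappa(d-c)$. Also, $\kappa\int\Lambda_t\xi\,d\mu=v(S)=0$. So $\mu$ is balanced, with mass $S/\kappa$. By (\ref{loops}), $T^*\geq\kappa\tau(\theta)$.

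Conversely, let $\mu$ be balanced on $I$, with mass $|I|+M$. Subtracting the Lebesgue measure from $\mu$, we get $-P\in MK$. Moreover, $0\in\inner K$. In fact, otherwise $\langle\Lambda_t\xi,\hat\xi\rangle\geq0$ on $I$ for some $\hat\xi\neq0$. This function has $\mu$-integral zero, so it vanishes on $I$, which is impossible for a cyclic $\xi$.

Let us move $t$ from $0$ to $b$, then to $a$ and back to $0$, with the controls $u^+,u^-,u^+$. This takes time $\kappa|I|$ and adds $\kappa P$ to $v$. A pause of length $s$ at the point $t$ adds $s\Lambda_t\xi$ to $v$. Using finitely many pauses of total length $\kappa(M+\varepsilon)$, we therefore reach all the points $(0,v)$ with
$$v\in\kappa\bigl(P+(M+\varepsilon)K\bigr)\supset\kappa\varepsilon K.$$
Next, apply a constant control $u$ during the time $\varepsilon$. The resulting map $(u,v)\mapsto(\varepsilon u,\,v+\int_0^\varepsilon\Lambda_{us}\xi\,ds)$ is a homeomorphism of $\R\times\R^n$ fixing the origin. Hence $T^*\leq\kappa(|I|+M+\varepsilon)+\varepsilon$ for all $\varepsilon>0$, which gives $T^*\leq\kappa\tau(\theta)$.

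Taking $\varepsilon$ large, we reach every point $(0,v)$. The system commutes with the translations in $v$, and $t$ can be steered to any value, so controllability follows.

2. By the bipolar theorem, the hypothesis says that $-P/M\in K$. Thus $-P=\sum_i M_i\Lambda_{t_i}\xi$ with $t_i\in I$, $M_i\geq0$ and $\sum_i M_i=M$. Adding the atoms $M_i\delta_{t_i}$ to the Lebesgue measure of $I$ gives a balanced measure.
\end{proof}

\section{The lower bound}

In this section, we bound the mass of a balanced measure in terms of the zeros of $\Psi$. We start by relating $\Psi$ to the Laplace transform of a nonnegative function.

\begin{lemma}\label{factor}
Let $\mu$ be balanced on $[a,b]$, and let $\gamma+i\omega$ be an eigenvalue of $\theta$ with $\gamma,\omega>0$. It holds:
\begin{enumerate}
\item $b>\pi/\omega$;
\item $z\Psi(z)=q(z)\int_a^b\rme^{zt}k(t)dt$, where $k\geq0$ is bounded with positive integral, and $q$ is a monic polynomial of degree one or two with real roots.
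\end{enumerate}
\end{lemma}

\begin{proof}
1. The imaginary part of the equation $\Psi(\gamma+i\omega)=0$ reads $\int h\,d\mu=0$, where $h(t)=\int_0^t\rme^{\gamma s}\sin(\omega s)ds$. Clearly $h>0$ on $(0,\pi/\omega]$. For $t<0$ we have $h(t)=\int_0^{|t|}\rme^{-\gamma s}\sin(\omega s)ds>0$, because the arches of the integrand alternate in sign and have decreasing areas. So $b\leq\pi/\omega$ would give $\int h\,d\mu>0$.

2. Put $k_1(t)=\mu((t,+\infty))$ for $t\geq0$ and $k_1(t)=-\mu((-\infty,t])$ for $t<0$. By Fubini's theorem, $\Psi(z)=\int_a^b\rme^{zt}k_1(t)dt$. If $a=0$, we take $k=k_1$ and $q(z)=z$.

If $a<0$, then $k_1<0$ on $(a,0)$ and $k_1>0$ on $(0,b)$. Therefore $\Psi(x)\to\pm\infty$ as $x\to\pm\infty$, and $\Psi(\sigma)=0$ for some $\sigma\in\R$. This allows us to define
$$k(t):=\int_t^b\rme^{\sigma(s-t)}k_1(s)ds=-\int_a^t\rme^{\sigma(s-t)}k_1(s)ds.$$
The first expression is positive on $[0,b)$ and the second is positive on $(a,0]$. Since $k(a)=k(b)=0$ and $k_1=-k'-\sigma k$, integration by parts gives $\Psi(z)=(z-\sigma)\int_a^b\rme^{zt}k(t)dt$. We take $q(z)=z(z-\sigma)$.
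\end{proof}

For an entire function $f\not\equiv0$, let us define
$$J_f(x):=\int_{-1}^1(1-|y|)\log|f(x+iy)|\,dy,\qquad x\in\R.$$
The weight $1-|y|$ has integral one. Factoring out the zeros of $f$ near the segment of integration shows that $J_f$ is finite and continuous.

\begin{lemma}\label{jensen}
Let $N(z)=\int_0^\infty\rme^{-zr}k(r)dr$, where $k\geq0$ is bounded, with compact support and positive integral. For every $x_0>0$,
$$J_N(0)-J_N(x_0)\geq2\pi\sum_\zeta(1-|\im\zeta|)\re\zeta,$$
where $\zeta$ runs, with multiplicity, over the zeros of $N$ with $0<\re\zeta<x_0$ and $|\im\zeta|<1$.
\end{lemma}

\begin{proof}
For a smooth function $U(x,y)$, two integrations by parts in $y$ give
$$\frac{d^2}{dx^2}\int_{-1}^1(1-|y|)U\,dy=\int_{-1}^1(1-|y|)\Delta U\,dy+\bigl[2U(x,0)-U(x,1)-U(x,-1)\bigr].$$
Take $U=\frac12\log(|N(x+iy)|^2+\varepsilon^2)$. Since $k\geq0$, we have $|N(x+iy)|\leq N(x)$, and the bracket is nonnegative. As $\varepsilon\to0$, the positive measures $\Delta U$ converge weakly to $2\pi$ times the counting measure of the zeros of $N$. Hence, in the sense of distributions,
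$$J_N''\geq2\pi\sum_{N(\zeta)=0,\ |\im\zeta|<1}(1-|\im\zeta|)\,\delta_{\re\zeta}.$$
In particular, $J_N$ is convex. It is bounded above by $\log N(0)$ on $[0,+\infty)$, so it is nonincreasing. Consequently, for almost every $x$, the number $-J_N'(x)$ is at least the sum of $2\pi(1-|\im\zeta|)$ over the zeros with $|\im\zeta|<1$ and $\re\zeta>x$. Integration over $[0,x_0]$ concludes the proof.
\end{proof}

We can now prove our main result. It requires no assumption on the nilrank or on the remaining eigenvalues.

\begin{theorem}\label{lower}
Let $\Sigma_G$ be a one-input LCS satisfying the LARC on a simply connected, solvable, nonnilpotent Lie group, and let $\theta$ be its matrix. Let $\gamma_j+i\omega_j$, $j=1,\ldots,m$, $m\geq1$, be eigenvalues of $\theta$, each listed at most as often as its algebraic multiplicity. Assume that all $\omega_j>0$ and that the $\gamma_j$ are nonzero and of the same sign. Put
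$$\bar\omega=\frac{\sum_j|\gamma_j|\omega_j}{\sum_j|\gamma_j|}\qquad\mbox{and}\qquad\Phi=\frac\pi{\bar\omega}\sum_j|\gamma_j|.$$
Then $T^*$, as well as the duration of every loop, is at least
$$\frac{\kappa}{2000\,\bar\omega}\,\frac{\rme^\Phi}{(3+\Phi)^3}.$$
\end{theorem}

\begin{proof}
Loops of $\Sigma_G$ project to loops of $\Sigma_{G(\theta)}$. By (\ref{loops}) and Proposition \ref{occupation}, it is enough to bound $\tau(\theta)$. Replacing $\theta$ by $\pm\theta/(2\bar\omega)$ does not change $\Phi$. So, by (\ref{scaling}), we can assume that $\gamma_j>0$ and $\bar\omega=1/2$. We then have to show that a balanced measure $\mu$ on $[a,b]$ has mass
\begin{equation}\label{goal}
T\geq\frac{\rme^\Phi}{1000(3+\Phi)^3}.
\end{equation}
Some $\omega_j$ is at most $1/2$, so Lemma \ref{factor} gives $T\geq b>2\pi$. By the same lemma,
$$f(z):=\rme^{-bz}z\Psi(z)=\int\rme^{-z(b-t)}d\mu(t)-T\rme^{-bz}=q(z)N(z),$$
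where $N$ is as in Lemma \ref{jensen} and vanishes at the points $\gamma_j\pm i\omega_j$, with multiplicities. Let us fix $x_0=2\log(10T)>8$.

\medskip\noindent{\bf Step 1:} If $x\geq x_0$ and $|y|\leq1$, then $|f(x+iy)|\geq1/(3x)$.

On $[b-1,b]$ we have $\cos(y(b-t))\geq1/2$, and $\mu$ dominates the Lebesgue measure. The rest of the integral and the term $T\rme^{-bz}$ each have modulus at most $T\rme^{-x}$. Since $T\leq\rme^{x/2}/10$ and $x\rme^{-x/2}\leq2/\rme$,
$$\re f(x+iy)\geq\frac{1-\rme^{-x}}{2x}-2T\rme^{-x}\geq\frac{0.49}{x}-\frac{0.15}{x}>\frac1{3x}.$$

\noindent{\bf Step 2:} $J_N(0)-J_N(x_0)\geq\Phi$.

By Step 1, $\gamma_j<x_0$ whenever $\omega_j<1$. Lemma \ref{jensen} and the equality $\bar\omega=1/2$ give
$$J_N(0)-J_N(x_0)\geq4\pi\sum_{\omega_j<1}\gamma_j(1-\omega_j)\geq4\pi\sum_j\gamma_j(1-\omega_j)=2\pi\sum_j\gamma_j=\Phi.$$

\noindent{\bf Step 3:} Inequality (\ref{goal}) holds.

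On the imaginary axis $|f|\leq2T$, so $J_f(0)\leq\log(2T)$. By Step 1, $J_f(x_0)\geq-\log(3x_0)$. For a root $\sigma$ of $q$ and $0<|y|\leq1$,
$$\frac{|x_0-\sigma+iy|}{|-\sigma+iy|}\leq\frac{1+x_0}{|y|},\qquad\mbox{while}\qquad\int_{-1}^1(1-|y|)\log\frac1{|y|}\,dy=\frac32.$$
Hence $J_q(x_0)-J_q(0)\leq2\log(1+x_0)+3$. Since $J_N=J_f-J_q$, Step 2 implies
$$\rme^\Phi\leq6\rme^3\,T(1+x_0)^3.$$
If $T\geq\rme^\Phi$, there is nothing to prove. Otherwise $1+x_0\leq2(3+\Phi)$, and (\ref{goal}) follows from $48\rme^3<1000$.
\end{proof}

\begin{remark}
The proof applies without change to measurable controls. For $\Omega=[-\rho,\rho]$ we have $\kappa=2/\rho$, so the theorem also bounds from below the amplitude $\rho$ needed to close a loop in a prescribed time.
\end{remark}

\section{Sharpness for LCSs with nilrank zero}

In this section, we construct balanced measures of small mass. We fix a compact subset $Q$ of the open quadrant $\{\re z>0,\ \im z>0\}$. The letters $C$ and $c$ denote positive constants that depend only on $Q$ and may change from line to line.

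\subsection{Exponential polynomials bounded from below}

Let $n\geq2$ and $1\leq m\leq n$. Let $\lambda_j=\gamma_j+i\omega_j\in Q$ for $j=1,\ldots,m$, with repetitions allowed, and put $\Theta=\pi\sum_j\gamma_j/\omega_j$.

\begin{lemma}\label{kernel}
There exist an integer $p$, with $2\leq p\leq Cn^{2/3}\log n$, and a continuous function $k\geq0$ on $[0,+\infty)$ such that
$$\int_0^\infty k(r)dr\leq(Cn)^p,\qquad k(r)\geq c\,\rme^{-\Theta}\frac{r^{p-1}}{(p-1)!}\quad\mbox{for }0\leq r\leq c,$$
and whose Laplace transform vanishes at $\lambda_1,\bar\lambda_1,\ldots,\lambda_m,\bar\lambda_m$, with multiplicities.
\end{lemma}

\begin{proof}
We can assume that $n\geq n_0(Q)$, since a smaller $n$ may be replaced by $n_0$ at the cost of the constants. Put $d_j=\pi/\omega_j$ and $a_j=\rme^{-d_j(\gamma_j+1/n)}\in[c,1)$, and define
$$B(z):=\prod_{j=1}^m\frac{a_j+\rme^{-d_jz}}{1+a_j\rme^{-d_jz}},\qquad\re z>0.$$
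The $j$-th factor vanishes at $\lambda_j+1/n$ and at $\bar\lambda_j+1/n$.

\medskip\noindent{\bf Step 1:} Estimates for $B$.

For $0<a<1$ and $|w|<1$ we have
$$\left|\frac{a+w}{1+aw}\right|^2=1-\frac{(1-a^2)(1-|w|^2)}{|1+aw|^2}.$$
For fixed $|w|$, this is largest when $w\geq0$. Hence
\begin{equation}\label{ridge}
|B(x+iy)|\leq B(x)\leq1,\qquad x>0,\ y\in\R.
\end{equation}
Choose $x_1=x_1(Q)$ with $\rme^{-d_jx_1}\leq a_j/2$, and then $\delta=\delta(Q)\in(0,1)$ with $d_j\delta x_1\leq\pi/2$, for all $j$. On the cone $\{x>0,\ |y|\leq\delta x\}$ we get $\re\rme^{-d_jz}\geq-a_j/2$, by considering $x\leq x_1$ and $x\geq x_1$ separately. On this cone, all the numerators and denominators in $B$ have real part at least $c$ and modulus at most $2$. So $B$ has there a holomorphic logarithm, real on the real axis, with $|\log B|\leq Cn$.

\medskip\noindent{\bf Step 2:} An inverse Laplace transform.

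For an integer $p$ with $2\leq p\leq n$, let
$$k_0(r):=\frac1{2\pi i}\int_{\re z=x}B(z)z^{-p}\rme^{rz}dz.$$
By (\ref{ridge}), the integral converges absolutely and does not depend on $x>0$. The function $k_0$ is real and continuous, vanishes for $r\leq0$, and has Laplace transform $B(z)z^{-p}$. With $d=\min_j d_j$, we have $B(z)=\prod_j a_j+O(\rme^{-d\re z})$ as $\re z\to+\infty$. Letting $x\to+\infty$ in the integral of the remainder, we obtain
\begin{equation}\label{start}
k_0(r)=\frac{r^{p-1}}{(p-1)!}\prod_ja_j\geq c\,\rme^{-\Theta}\frac{r^{p-1}}{(p-1)!},\qquad0\leq r<d.
\end{equation}

\noindent{\bf Step 3:} For a suitable $p$, it holds that $k_0(r)>0$ for all $r>0$.

Fix $r>0$ and put $\psi(z)=\log B(z)-p\log z+rz$. On $(0,+\infty)$, this function tends to $+\infty$ at both ends, so it has a critical point $x$. Integrating over the line through this point,
$$k_0(r)=\frac{x\rme^{\psi(x)}}{2\pi}\int_{\R}\re\chi(s)\,ds,\qquad\chi(s):=\frac{B(x+ixs)}{B(x)}\,\frac{\rme^{irxs}}{(1+is)^p}.$$
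The function $\ell(w)=\psi(x+xw)-\psi(x)$ is holomorphic on the disc $|w|<\delta/2$, where $|\ell(w)-rxw|\leq Cn$. It has real Taylor coefficients and $\ell(0)=\ell'(0)=0$. By Cauchy's estimates, there is $C_1\geq(4/\delta)^3$, depending only on $Q$, such that
$$\chi(s)=\rme^{\ell(is)},\qquad|\re\ell(is)|\leq C_1ns^2,\qquad|\im\ell(is)|\leq C_1n|s|^3\qquad\mbox{for }|s|\leq\delta/4.$$
Put $s_0=(C_1n)^{-1/3}\leq\delta/4$ and $s_1=(C_1n)^{-1/2}\leq s_0$. Then $\re\chi\geq|\chi|/2$ on $[-s_0,s_0]$ and $|\chi|\geq1/\rme$ on $[-s_1,s_1]$, so
$$\int_{|s|\leq s_0}\re\chi(s)\,ds\geq s_1/\rme.$$
On the other hand, (\ref{ridge}) gives
$$\int_{|s|>s_0}|\chi(s)|\,ds\leq\int_{|s|>s_0}\frac{ds}{(1+s^2)^{p/2}}\leq\pi(1+s_0^2)^{-(p-2)/2}\leq\pi\rme^{-(p-2)s_0^2/4}.$$
Let us take $p=2+\lceil4s_0^{-2}\log n\rceil$, which does not depend on $r$. The last bound is then at most $\pi/n$. If $n_0$ is large, we have $p\leq n$ and $\pi/n<s_1/\rme$, which proves the claim.

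\medskip
Finally, $k(r)=\rme^{-r/n}k_0(r)$ has Laplace transform $B(z+1/n)(z+1/n)^{-p}$. This transform has the required zeros, and its value at $z=0$ is at most $n^p$. The lower bound for $k$ follows from (\ref{start}).
\end{proof}

\begin{lemma}\label{onesided}
Let $g$ be a real solution on $[0,+\infty)$ of $\prod_j(\frac d{dr}+\lambda_j)(\frac d{dr}+\bar\lambda_j)g=0$, and put $\|g\|=\sup_{r\geq0}|g(r)|$. It holds:
\begin{enumerate}
\item $\|g'\|\leq Cn^2\|g\|$;
\item $|g(r)|\leq\rme^{Cn-cr}\|g\|$ for all $r\geq0$;
\item If $g\geq-1$, then $\|g\|\leq\exp(\Theta+Cn^{2/3}\log^2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_1,\ldots,\zeta_{2m}$ be the numbers $\lambda_j,\bar\lambda_j$, and let $\hat g$ be the Laplace transform of $g$. Then $\hat g(z)\prod_l(z+\zeta_l)$ is a polynomial of degree less than $2m$, and $|\hat g(z)|\leq\|g\|$ for $\re z\geq1$. The function
$$\hat g(z)\prod_l\frac{z+\zeta_l}{z-2-\bar\zeta_l}$$
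is holomorphic for $\re z\leq1$, vanishes at infinity, and has modulus $|\hat g|$ on the line $\re z=1$. By the maximum principle,
$$|\hat g(z)|\leq\|g\|\prod_l\left(1+\frac{2+2\re\zeta_l}{|z+\zeta_l|}\right)\qquad\mbox{for all }z.$$
Now, $g(r)=\frac1{2\pi i}\oint\hat g(z)\rme^{rz}dz$ over any contour surrounding the points $-\zeta_l$. On a circle $|z|=Cn$ the product above is bounded by a constant, so $|g'(0)|\leq Cn^2\|g\|$. Applying this to the translates of $g$ gives item 1. A fixed contour in $\{\re z\leq-c\}$ surrounding $-Q$ and its complex conjugate gives item 2.

For item 3, we can assume that $\|g\|>1$. Since $g\geq-1$ and $g$ tends to zero, $g(r_0)=\|g\|$ for some $r_0$. By item 1, $g\geq\|g\|/2$ on $[r_0,r_0+\eta]$, where $\eta=c/n^2$. With $k$ as in Lemma \ref{kernel},
$$0=\int_0^\infty g(r_0+r)k(r)dr\geq\frac{\|g\|}2\int_0^\eta k(r)dr-\int_0^\infty k(r)dr.$$
Hence $\|g\|\leq C\rme^\Theta(Cn)^p\,p!\,\eta^{-p}$, and the bound on $p$ concludes the proof.
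\end{proof}

\subsection{The upper bound}

For a matrix $\theta$, let us list with multiplicity its eigenvalues $\gamma_j+i\omega_j$ with $\omega_j>0$ and $\pm\gamma_j>0$. For each of the two signs we define
$$\Phi_\pm:=\pi\frac{\bigl(\sum_j|\gamma_j|\bigr)^2}{\sum_j|\gamma_j|\omega_j}\qquad\mbox{and}\qquad\Theta_\pm:=\pi\sum_j\frac{|\gamma_j|}{\omega_j},$$
both being zero if the list is empty. The numbers $\Phi_\pm$ are the exponents given by Theorem \ref{lower} for the two lists.

\begin{theorem}\label{upper}
Let $\Sigma_{G(\theta)}$ satisfy the LARC, where $\theta$ is $n\times n$, $n\geq2$, and all its eigenvalues have the form $\pm\gamma\pm i\omega$ with $\gamma+i\omega\in Q$. Then $\Sigma_{G(\theta)}$ is controllable and
$$\max\{\Phi_+,\Phi_-\}-C\log n\ \leq\ \log\frac{T^*}\kappa\ \leq\ \max\{\Theta_+,\Theta_-\}+Cn^{2/3}\log^2n.$$
\end{theorem}

\begin{proof}
The first inequality follows from Theorem \ref{lower}, since $\Phi_\pm\leq Cn$ and $\bar\omega\leq C$.

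For the second, let $E$ be the bound in item 3 of Lemma \ref{onesided} with $\Theta=\max\{\Theta_+,\Theta_-\}$. As $1\leq E\leq\rme^{Cn}$, we can choose $0<L\leq Cn$ such that the factor $\rme^{Cn-cr}$ in item 2 is at most $\varepsilon:=1/(6E)$ for all $r\geq L$.

Let $h(t)=\langle\Lambda_t\xi,\hat\xi\rangle$ satisfy $h\geq-1$ on $I=[-L,L]$. Since $\Lambda_t\xi=\rme^{t\theta}\theta^{-1}\xi-\theta^{-1}\xi$, we can write
$$h(t)=h_0+g_+(L-t)+g_-(L+t),$$
where $h_0$ is a constant and $g_\pm$ collects the terms of the eigenvalues $\lambda$ with $\pm\re\lambda>0$. Each of $g_\pm$ is either zero or as in Lemma \ref{onesided}, with $\Theta=\Theta_\pm$. Put $A=\max\{\|g_+\|,\|g_-\|\}$ and assume that $A=\|g_+\|$, the other case being symmetric.

From $h(0)=0$ we get $|h_0|\leq2\varepsilon A$. Therefore,
$$g_+(r)=h(L-r)-h_0-g_-(2L-r)\geq-1-3\varepsilon A\qquad\mbox{for }0\leq r\leq L,$$
while $g_+(r)\geq-\varepsilon A$ for $r\geq L$. Item 3 of Lemma \ref{onesided} now gives $A\leq E(1+3\varepsilon A)=E+A/2$. Hence $A\leq2E$ and $h\leq8E$ on $I$. By Proposition \ref{occupation}, $T^*/\kappa\leq2L(1+8E)$ and the system is controllable.
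\end{proof}

Both maxima in Theorem \ref{upper} lie between $cn$ and $Cn$. So $T^*/\kappa$ is exponential in the dimension for all these systems. When the imaginary parts agree we have $\Phi_\pm=\Theta_\pm$, and the exponent is determined.

\begin{corollary}
Under the assumptions of Theorem \ref{upper}, if all the eigenvalues $\lambda$ of $\theta$ satisfy $|\im\lambda|=\omega$, then
$$\log\frac{T^*}\kappa=\frac\pi{2\omega}\max\Bigl\{\sum_{\re\lambda>0}\re\lambda,\ \sum_{\re\lambda<0}|\re\lambda|\Bigr\}+O(n^{2/3}\log^2n),$$
where the eigenvalues are counted with multiplicity. In particular, the constant $\pi$ in Theorem \ref{lower} cannot be replaced by a larger one.
\end{corollary}

\begin{remark}
We do not determine the exact exponent when the imaginary parts differ. If the largest $\omega_j$ is at most $\varrho$ times the smallest, the inequalities of Cauchy--Schwarz and Kantorovich give $\Phi_\pm\leq\Theta_\pm\leq\frac{(1+\varrho)^2}{4\varrho}\Phi_\pm$. For $\varrho=2$, the two exponents differ by a factor of at most $9/8$.
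\end{remark}

\section{LCSs with nilrank zero on 3D groups}

In this section, we return to the systems proved to be controllable in \cite[Theorem 4.4]{DGO}, namely
\begin{equation}\label{three}
\dot t=u\alpha,\qquad\dot v=\Lambda_t\xi+u\rme^{t\theta}\eta,\qquad\theta=\begin{pmatrix}\gamma&-1\\1&\gamma\end{pmatrix},
\end{equation}
with $\gamma\neq0$, $\alpha\neq0$, $\xi,\eta\in\R^2$ and $\xi\neq0$. Here the polynomial factor in Theorem \ref{lower} can be replaced by the exact one.

\begin{theorem}
There are absolute constants $c,C>0$ such that the minimal time of (\ref{three}) satisfies
$$c\,\frac{\rme^{\pi|\gamma|}}{|\gamma|}\leq\frac{|\alpha|}\kappa\,T^*\leq C\,\frac{\rme^{\pi|\gamma|}}{|\gamma|}\qquad\mbox{for all }\gamma\neq0.$$
Moreover, $\dfrac{|\alpha|}\kappa\,T^*\sim\dfrac{\rme^{\pi|\gamma|+1}}{|\gamma|}$ as $|\gamma|\to+\infty$.
\end{theorem}

\begin{proof}
The matrix of (\ref{three}) is $\alpha\theta$. By Propositions \ref{reduction} and \ref{occupation} and by (\ref{scaling}), we have $|\alpha|T^*/\kappa=\tau(\theta)$, and we can assume that $\gamma>0$. Put $\lambda=\gamma+i$ and $\beta=\arg\lambda=\arctan(1/\gamma)$. For a measure $\mu$ on $[a,b]$ with mass $T$, the condition $\Psi(\lambda)=0$ reads
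\begin{equation}\label{moment}
\int\rme^{\lambda t}d\mu(t)=T.
\end{equation}
If $\mu$ is balanced, then $b>\pi$ by Lemma \ref{factor}.

\medskip\noindent{\bf Step 1:} $\tau(\theta)\geq\rme^{\pi\gamma+\beta\gamma}/|\lambda|$.

Let $\mu$ be balanced and $w(r)=\rme^{-\gamma r}\sin r$. Multiplying (\ref{moment}) by $\rme^{-\lambda b}$ and taking imaginary parts, we get $\int w(b-t)d\mu(t)=Tw(b)$. The maximum of $w$ on $[0,+\infty)$ is $w_0=w(\beta)=\rme^{-\beta\gamma}/|\lambda|$. Also, $w\geq0$ on $[0,\pi]$ and $-\rme^{-\pi\gamma}w_0\leq w\leq\rme^{-2\pi\gamma}w_0$ on $[\pi,+\infty)$. Hence
$$\frac{1+\rme^{-\pi\gamma}}{|\lambda|^2}=\int_0^\pi w(r)dr\leq Tw_0\bigl(\rme^{-\pi\gamma}+\rme^{-2\pi\gamma}\bigr),$$
which is the claim.

\medskip\noindent{\bf Step 2:} If $\gamma\leq1/2$, then $\tau(\theta)\geq1/(3\gamma)$.

By the real part of (\ref{moment}), a balanced measure satisfies
$$T(\rme^{\gamma b}-1)\geq\int(\rme^{\gamma t}-1)d\mu=\int\rme^{\gamma t}(1-\cos t)d\mu\geq\int_0^b\rme^{\gamma t}(1-\cos t)dt\geq\frac{\rme^{\gamma b}-1}\gamma-\rme^{\gamma b}.$$
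So $T\geq1/\gamma-1/(1-\rme^{-\pi\gamma})$. By concavity, $1-\rme^{-\pi\gamma}\geq3\gamma/2$ for $\gamma\leq1/2$, and the claim follows.

\medskip\noindent{\bf Step 3:} $\tau(\theta)\leq(1+o(1))\,\rme^{\pi\gamma+\beta\gamma}/|\lambda|$ as $\gamma\to+\infty$.

Uniformly for $b\in[\pi,2\pi]$, it holds that
$$M(b):=-\frac{\int_0^b(\rme^{\lambda t}-1)dt}{\rme^{\lambda\pi/2}-1}=\frac{\rme^{\gamma(b-\pi/2)}}{|\lambda|}\,\rme^{i(b-3\pi/2-\beta)}\bigl(1+O(\rme^{-\gamma})\bigr).$$
For large $\gamma$, the intermediate value theorem gives $b=3\pi/2+\beta+O(\rme^{-\gamma})$ for which $M(b)$ is real and positive. The Lebesgue measure of $[0,b]$ plus the atom $M(b)\delta_{\pi/2}$ satisfies (\ref{moment}). It is therefore balanced, and its mass $b+M(b)$ has the stated size.

\medskip\noindent{\bf Step 4:} For each $\gamma_0>0$, the product $\gamma\tau(\theta)$ is bounded for $\gamma\in(0,\gamma_0]$.

The functions in item 2 of Proposition \ref{occupation} are $h(t)=c_1(\rme^{\gamma t}\cos t-1)+c_2\rme^{\gamma t}\sin t$, with $c_1,c_2\in\R$. Assume that $h\geq-1$ on $[0,2\pi]$. Evaluation at $\pi$ and $2\pi$ gives $-1/(2\pi\gamma)\leq c_1\leq1/2$. Evaluation at $\pi/2$ and $3\pi/2$ gives $|c_2|\leq1+|c_1|$. Hence $\gamma h$ is bounded on $[0,2\pi]$ in terms of $\gamma_0$ only, and Proposition \ref{occupation} gives the claim.

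\medskip
Steps 1 and 2 prove the lower bound, and Steps 3 and 4 prove the upper bound. Since $\beta\gamma\to1$ and $|\lambda|/\gamma\to1$, Steps 1 and 3 prove the asymptotic formula.
\end{proof}

\begin{remark}
Take $\gamma=10$, $\alpha=1$ and $|u|\leq1$. The system (\ref{three}) is controllable. Yet, by Step 1, a trajectory that leaves the identity cannot return to it in less than $2\cdot10^{13}$ units of time.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AyDS} V. Ayala and A. Da Silva, \emph{On the characterization of the controllability property for linear control systems on nonnilpotent, solvable three-dimensional Lie groups}, arXiv:1804.09563.

\bibitem{AyTi} V. Ayala and J. Tirao, \emph{Linear control systems on Lie groups and controllability}, Proc. Sympos. Pure Math. 64 (1999), 47--64.

\bibitem{BM} K. Beauchard and F. Marbach, \emph{Quadratic obstructions to small-time local controllability for scalar-input differential systems}, arXiv:1705.07991.

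\bibitem{BE} W. Bergweiler and A. Eremenko, \emph{Distribution of zeros of polynomials with positive coefficients}, arXiv:1409.4640.

\bibitem{CG} J.-M. Coron and S. Guerrero, \emph{Singular optimal control: a linear 1-D parabolic-hyperbolic example}, Asymptot. Anal. 44 (2005), 237--257.

\bibitem{DS2} A. Da Silva, \emph{Existence and uniqueness of control sets with a nonempty interior for linear control systems on solvable groups}, arXiv:2501.07757.

\bibitem{DS3} A. Da Silva, \emph{Open reachable sets and control sets for linear control systems on Lie groups}, arXiv:2612.26591.

\bibitem{DGO} A. Da Silva, L. Grama and A. Otero Robles, \emph{Control sets of one-input linear control systems on solvable, nonnilpotent 3D Lie groups}, arXiv:2310.02176.

\bibitem{DeA} V. De Angelis, \emph{Asymptotic expansions and positivity of coefficients for large powers of analytic functions}, Int. J. Math. Math. Sci. 16 (2003), 1003--1025.

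\bibitem{EF} A. Eremenko and A. Fryntov, \emph{Remarks on the Obrechkoff inequality}, arXiv:1409.4849.

\bibitem{Jac} N. Jacobson, \emph{Lie Algebras}, Interscience, New York, 1962.

\bibitem{Jouan} P. Jouan, \emph{Equivalence of control systems with linear systems on Lie groups and homogeneous spaces}, ESAIM Control Optim. Calc. Var. 16 (2010), 956--973.

\bibitem{Mar} L. Markus, \emph{Controllability of multi-trajectories on Lie groups}, Lecture Notes in Math. 898, Springer, 1981, 250--265.

\bibitem{New} D. J. Newman, \emph{Derivative bounds for M\"untz polynomials}, J. Approx. Theory 18 (1976), 360--362.

\bibitem{Sus} H. J. Sussmann, \emph{Lie brackets and local controllability: a sufficient condition for scalar-input systems}, SIAM J. Control Optim. 21 (1983), 686--713.

\bibitem{Vin} R. Vinter, \emph{Convex duality and nonlinear optimal control}, SIAM J. Control Optim. 31 (1993), 518--538.

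\end{thebibliography}

\end{document}
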